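\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Recoverable robust representatives selection under continuous budgeted uncertainty: faster algorithms and an extension to series-parallel digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with recoverable robust representatives selection under interval uncertainty with a continuous budget. For $n$ sets of at most $m$ items, Jackiewicz, Kasperski and Zieli\'nski solved the problem in $O(n^5m^3)$ time. We give a deterministic algorithm running in $\tO(n^2m^3\mu^3)$ time and a randomized one running in $\tO(n^2m^3\mu^2)$ time, where $\mu=\min\{n,m\}$. For sets of bounded size, the running time thus drops from quintic to nearly quadratic. We then extend strongly polynomial solvability to the recoverable robust shortest path problem in series-parallel digraphs whose blocks have bounded length; representatives selection is the case of length one. Finally, we show that the problem is strongly NP-hard without this bound, which answers an open question.
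\end{abstract}

\section{Problem formulation}

We study two problems of the following form. A set $E$ of $N$ elements and a set $\mathbb{X}\subseteq\{0,1\}^E$ of feasible solutions are given. We identify vectors $\pmb{x},\pmb{y}\in\mathbb{X}$ with subsets $X,Y\subseteq E$. Element $e$ has a first-stage cost $C_e\geq0$, a nominal second-stage cost $\underline{c}_e\geq0$ and a deviation bound $\Delta_e\geq0$. We write $\overline{c}_e=\underline{c}_e+\Delta_e$, $[n]=\{1,\dots,n\}$ and $[a]^+=\max\{a,0\}$. For a \emph{budget} $\Gamma\geq0$, the second-stage scenarios form the set
$$\mathcal{U}(\Gamma)=\{\underline{\pmb{c}}+\pmb{\delta}:\ \pmb{0}\leq\pmb{\delta}\leq\pmb{\Delta},\ \|\pmb{\delta}\|_1\leq\Gamma\}.$$
An integer $k\geq0$, which is part of the input, limits the recovery. The \emph{inclusion}, \emph{exclusion} and \emph{symmetric difference} neighborhoods $\mathbb{X}(\pmb{x},k)$ consist of the feasible $Y$ for which $|Y\setminus X|$, $|X\setminus Y|$ and $|X\triangle Y|$, respectively, is at most $k$. The recoverable robust problem~\cite{LLMS09,NO13} is
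\begin{equation}\label{prob}
\mathrm{OPT}=\min_{\pmb{x}\in\mathbb{X}}\val(\pmb{x}),\qquad
\val(\pmb{x})=\pmb{C}^T\pmb{x}+\max_{\pmb{c}\in\mathcal{U}(\Gamma)}\ \min_{\pmb{y}\in\mathbb{X}(\pmb{x},k)}\pmb{c}^T\pmb{y}.
\end{equation}
Evaluating $\val(\pmb{x})$ is called the \emph{adversarial problem}.

In \emph{Recoverable Robust Representatives Selection} (RR-RS), $E$ is partitioned into sets $\mathcal{T}_1,\dots,\mathcal{T}_n$, and a solution takes one item from each. Let $m_i=|\mathcal{T}_i|$, $m=\max_i m_i$, $\underline{m}=\min_i m_i$ and $\mu=\min\{n,m\}$. Item $j$ of $\mathcal{T}_i$ has index $ij$. All solutions have the same size, so the three neighborhoods coincide once $k$ is replaced with $\lfloor k/2\rfloor$ for the symmetric difference. For RR-RS we therefore assume that at most $k\leq n$ representatives may be exchanged.

In \emph{Recoverable Robust Shortest Path} (RR-SP), $\mathbb{X}$ is the set of $s$-$t$ paths in a digraph $G$ with arc set $E$. We consider \emph{series-parallel} digraphs, that is, those built from single arcs by series and parallel compositions. Such a digraph is the series composition of its \emph{blocks} $G_1,\dots,G_n$, each of which is an arc or a parallel composition. The \emph{block length} $d$ is the largest number of arcs on a path inside one block. RR-RS is exactly the case $d=1$.

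Let us recall what is known. The closest work is that of Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ26}, who proved that RR-RS is solvable in strongly polynomial time. Their algorithm takes $O(n^5m^3)$ time, and they give the bound $O(n^5\underline{m})$ for the case where all $\Delta_{ij}$ are infinite. We know of no faster algorithms. With a discrete budget, RR-RS is NP-hard~\cite{GLW22}. Choosing a prescribed number of items from a single set is polynomial under a continuous budget~\cite{CGKZ18}, and two-stage variants are studied in~\cite{GHW26}. RR-SP is strongly NP-hard in layered digraphs~\cite{JKZ24}, and that paper leaves its complexity in series-parallel digraphs open.

We strengthen the theorem of~\cite{JKZ26} in two directions. The first is speed. We count arithmetic operations and comparisons, and $\tO$ hides factors polylogarithmic in $N$. Theorem~\ref{thmfast} solves RR-RS in $\tO(n^2m^3\mu^3)$ deterministic time and in $\tO(n^2m^3\mu^2)$ randomized time. Up to logarithmic factors, the randomized bound gains a factor of $n^3/\mu^2\geq n$ for all $n$ and $m$. The deterministic bound gains $(n/m)^3$ for $n>m$, and nothing for $n\leq m$. Theorem~\ref{thmunb} treats infinite deviations. The second direction is generality. Theorem~\ref{thmsp} extends strongly polynomial solvability from $d=1$ to every fixed $d$. Theorem~\ref{thmhard} shows that the problem is strongly NP-hard for unrestricted $d$, and so settles the question of~\cite{JKZ24}.

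Several of our tools come from earlier work. The enumeration of the dual variable $\beta$ and the vertex structure in Lemma~\ref{lemvertex} are due to~\cite{JKZ26}. Lemma~\ref{lemprox} uses the proximity argument of Eisenbrand and Weismantel~\cite{EW20}, and is a two-constraint version of Pawlewicz's reduction for multiple-choice knapsack~\cite{P26}. Narrowing a dynamic program by a random order is an idea of He and Xu~\cite{HX24}; see also~\cite{V26}. We also use parametric search~\cite{M79}, range trees for moving points~\cite{BGZ97}, a parity argument of Eisenbrand and Shmonin~\cite{ES06}, and a bound on circuits from~\cite{KPW20}.

\section{Reformulation of RR-RS}

By the minimax theorem, the max-min term in~\eqref{prob} equals the minimum of $\max_{\pmb{c}\in\mathcal{U}(\Gamma)}\pmb{c}^T\pmb{y}$ over $\pmb{y}\in\conv\mathbb{X}(\pmb{x},k)$. Dualizing this maximum, with a multiplier $\beta$ for the budget, gives for any $\mathbb{X}$
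\begin{equation}\label{dual}
\val(\pmb{x})=\min_{\pmb{y}\in\conv\mathbb{X}(\pmb{x},k),\ \beta\geq0}\ \Gamma\beta+\sum_{e\in E}\bigl(C_ex_e+\underline{c}_ey_e+\Delta_e[y_e-\beta]^+\bigr).
\end{equation}
Since $y_e\leq1$, we may assume $\beta\leq1$.

Consider RR-RS, and let $\pmb{x}$ select item $p_i$ from $\mathcal{T}_i$. As observed in~\cite{JKZ26}, the system
$$\pmb{y}\geq\pmb{0},\qquad \sum_j y_{ij}=1\quad(i\in[n]),\qquad \sum_i y_{ip_i}\geq n-k$$
is totally unimodular, so it describes $\conv\mathbb{X}(\pmb{x},k)$. Its last inequality holds if and only if $y_{ip_i}\geq1-z_i$, $i\in[n]$, for some $\pmb{z}\in[0,1]^n$ with $\sum_iz_i=k$. For $z\geq0$ define
$$g_{ip}(z,\beta)=C_{ip}+\min\Bigl\{\sum_{j\in[m_i]}\bigl(\underline{c}_{ij}y_j+\Delta_{ij}[y_j-\beta]^+\bigr):\ \pmb{y}\geq\pmb{0},\ \sum_jy_j=1,\ y_p\geq1-z\Bigr\}.$$
Then
\begin{equation}\label{adv}
\val(\pmb{x})=\min\Bigl\{\Gamma\beta+\sum_{i\in[n]}g_{ip_i}(z_i,\beta):\ \pmb{z}\in[0,1]^n,\ \sum_iz_i=k,\ \beta\in[0,1]\Bigr\}.
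\end{equation}
Allowing $z_i>1$ does not change this minimum, because $\sum_iy_{ip_i}\geq n-k$ is still implied.

\begin{lemma}\label{lemg}
Let $\kappa_{ij}(\theta)$ be $0$ for $\theta<\underline{c}_{ij}$, $\beta$ for $\underline{c}_{ij}\leq\theta<\overline{c}_{ij}$, and $\infty$ for $\theta\geq\overline{c}_{ij}$. Then
\begin{equation}\label{integral}
g_{ip}(z,\beta)=C_{ip}+\int_0^\infty\max\Bigl\{0,\ 1-\sum_j\kappa_{ij}(\theta),\ 1-z-\kappa_{ip}(\theta)\Bigr\}\,d\theta.
\end{equation}
After $\tO(N)$ preprocessing, any value $g_{ip}(z,\beta)$ can be computed in $\tO(1)$ time.
\end{lemma}
\begin{proof}
Split $y_j$ into a cheap part, of capacity $\beta$ and unit price $\underline{c}_{ij}$, and an unlimited part of unit price $\overline{c}_{ij}$. Then $\kappa_{ij}(\theta)$ is the capacity of item $j$ at prices up to $\theta$. The cost of an allocation is the integral over $\theta$ of the mass placed at prices above $\theta$. This mass is at least the maximum in~\eqref{integral}.

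Now place $[1-z]^+$ on item $p$, cheap part first, and then place the remaining mass in order of nondecreasing price. If the second phase uses a price above $\theta$, all capacity up to $\theta$ is full, and the mass above $\theta$ is $1-\sum_j\kappa_{ij}(\theta)$. Otherwise this mass is $[1-z-\kappa_{ip}(\theta)]^+$. This proves~\eqref{integral}.

The second phase fills a prefix of the sorted list of cheap parts priced below $\min_j\overline{c}_{ij}$, and pays $\min_j\overline{c}_{ij}$ per unit for what is left. Only the part of $p$ can have a residual capacity other than $\beta$. Hence prefix sums of the sorted prices and a binary search give the cost.
\end{proof}

\section{Properties of the adversarial problem}

For an integer $M\geq1$, define the set of \emph{labels}
$$\mathcal{O}_M=\{(a,0):a=0,\dots,M-1\}\cup\{(-1,1),(0,1)\}.$$
A label $(a,b)$ has \emph{weight} $a$, \emph{type} $b$ and \emph{value} $b+a\beta$. Let $\mathcal{B}=\{0,\frac1m,\dots,\frac12,1\}$.

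\begin{obs}\label{obscells}
The lines $z=b+a\beta$, $(a,b)\in\mathcal{O}_m$, and $\beta=\beta_0$, $\beta_0\in\mathcal{B}$, divide the region $z\geq0$, $0\leq\beta\leq1$ into closed cells on which every $g_{ip}$ is affine. Two distinct labels can have the same value only if $\beta\in\mathcal{B}$.
\end{obs}
To see this, fix $\theta$. The finite terms of the maximum in~\eqref{integral} are among $0$, $1-\ell\beta$ and $1-z-\xi\beta$, where $\ell\in\{0,\dots,m\}$ and $\xi\in\{0,1\}$. If all three are finite, then $0\leq\ell-\xi\leq m-1$. Two terms agree only if $\ell\beta=1$, $z=1-\xi\beta$ or $z=(\ell-\xi)\beta$, and all these lines are listed. The second claim follows by equating two label values.

The next lemma is a form of~\cite[Lemma 2]{JKZ26}. We include a short proof.

\begin{lemma}\label{lemvertex}
Problem~\eqref{adv} has an optimal solution with $z_i=b_i+a_i\beta$ for some labels $(a_i,b_i)\in\mathcal{O}_m$, $i\in[n]$, such that $\beta\in\mathcal{B}$ or $\sum_ia_i\neq0$.
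\end{lemma}
\begin{proof}
Cut the feasible polytope by all hyperplanes $z_i=b+a\beta$ and $\beta=\beta_0$ from Observation~\ref{obscells}. They include the bounds on the variables. The objective is affine on each piece, so some vertex $(\pmb{z},\beta)$ of a piece is optimal. Call $i$ \emph{free} if $z_i$ is not the value of a label. At most one index is free, since otherwise we could transfer a small amount between two free variables in either direction.

\emph{Case 1: $\beta\in\mathcal{B}$.} If $\beta=1/\ell$, then $k$ and all label values are multiples of $1/\ell$. A free $z_i$ would thus be a multiple of $1/\ell$ in $[0,1]$. But every such number is a label value, so no index is free. For $\beta=0$ the same argument applies with integers.

\emph{Case 2: $\beta\notin\mathcal{B}$.} Each index that is not free has a unique label. Suppose that some index is free, or that none is and $\sum_ia_i=0$. Then $\beta$ can be moved slightly in both directions, with the labeled variables following their labels and the free variable, if any, restoring $\sum_iz_i=k$. This is impossible at a vertex.
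\end{proof}

A \emph{labeling} assigns a label $o_i=(a_i,b_i)$ to each $i\in[n]$, and its weight is $\sum_ia_i$. For $o=(a,b)$ put
\begin{equation}\label{query}
f_i(o,\beta)=\min_{p\in[m_i]}g_{ip}(b+a\beta,\beta),\qquad
F(\beta,A,B)=\min\Bigl\{\sum_if_i(o_i,\beta):\ \sum_io_i=(A,B)\Bigr\}.
\end{equation}
The sums attainable with labels from $\mathcal{O}_M$ are the integer pairs with $0\leq B\leq n$ and $-B\leq A\leq(n-B)(M-1)$. Let $\mathcal{Q}$ be the set of triples $(\beta,A,B)$, called \emph{queries}, such that $(A,B)$ is attainable with $\mathcal{O}_m$, $\beta\in[0,1]$, $B+A\beta=k$, and either $A\neq0$ or $\beta\in\mathcal{B}$. Each pair with $A\neq0$ determines $\beta$, and $A=0$ forces $B=k$. Hence $|\mathcal{Q}|=O(n^2m)$. By~\eqref{adv} and Lemma~\ref{lemvertex},
\begin{equation}\label{optq}
\mathrm{OPT}=\min_{(\beta,A,B)\in\mathcal{Q}}\ \Gamma\beta+F(\beta,A,B).
\end{equation}
For a best query and labeling, the minimizing items in~\eqref{query} form an optimal first-stage solution.

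By Observation~\ref{obscells}, $g_{ip}(b+a\beta,\beta)$ is affine in $\beta$ between consecutive points of $\mathcal{B}$. So $f_i(o,\cdot)$ is continuous and piecewise linear, with at most $m^2$ pieces. By Lemma~\ref{lemg}, all these functions can be constructed in $\tO(nm^3)$ time. Their values at a single $\beta$ can be computed directly in $\tO(nm^2)$ time.

\section{Faster algorithms for RR-RS}\label{secalg}

We show how to answer a query without looking at all $n$ sets. A Lagrangian relaxation yields a labeling that is close to an optimal one, range searching finds this labeling implicitly, and a small shortest path problem corrects it. We work with labels from $\mathcal{O}_M$ and arbitrary costs $f_i(o,\beta)$, since Section~\ref{secunb} needs $M=1$. Put $T=\min\{n,8M\}$. When the query $(\beta,A,B)$ is fixed, we omit $\beta$ from the notation.

We first remove ties. Add to each function $f_i(o,\cdot)$ a different positive power of a sufficiently small $\varepsilon>0$. A labeling that is optimal for a query after this perturbation was also optimal before it. The perturbed costs have the following property.

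\begin{obs}\label{obsties}
For every query and all reals $\lambda,\rho$, there are at most two indices $i$ for which two distinct labels $o=(a,b)$ give the same value of $f_i(o)-\lambda a-\rho b$.
\end{obs}
Indeed, three such indices give three equations $f_i(o)-f_i(o')=(\lambda,\rho)\cdot(o-o')$. A nontrivial linear combination of the three vectors $o-o'\in\mathbb{Z}^2$ vanishes. The same combination of the left-hand sides is a nonzero polynomial in $\varepsilon$. Only finitely many such polynomials need to be considered, and none vanishes for small $\varepsilon>0$.

Consider the relaxation
$$\mathrm{L}(\lambda):\qquad\min\Bigl\{\sum_i\bigl(f_i(o_i)-\lambda a_i\bigr):\ \sum_ib_i=B\Bigr\}.$$
To solve it, let $o_i^b=(a_i^b,b)$ be the label of type $b$ that minimizes $f_i(o)-\lambda a$, with ties resolved toward the larger weight. Assign $o_i^1$ to the $B$ indices with the smallest values of
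$$\psi_i=f_i(o_i^1)-f_i(o_i^0)-\lambda(a_i^1-a_i^0),$$
and $o_i^0$ to the others. If $\rho$ weakly separates the chosen values $\psi_i$ from the remaining ones, this labeling minimizes $f_i(o)-\lambda a-\rho b$ for each $i$. As $\sum_ib_i$ is fixed, it is optimal, and every other optimal solution of $\mathrm{L}(\lambda)$ has the same property. By Observation~\ref{obsties}, two optimal solutions differ at no more than two indices. Therefore
\begin{equation}\label{jump}
\text{the weights of two optimal solutions of $\mathrm{L}(\lambda)$ differ by at most $2M$.}
\end{equation}

An \emph{anchor} is an optimal solution $(o_i)$ of some $\mathrm{L}(\lambda)$ whose weight $A_0$ satisfies $|A-A_0|\leq2M$. Given an anchor, a \emph{move} is a pair $(i,v)$ with $v\neq(0,0)$ and $o_i+v\in\mathcal{O}_M$. Its cost is $f_i(o_i+v)-f_i(o_i)$. For each of the $O(M)$ possible vectors $v$, we \emph{retain} the $T$ cheapest moves, or all of them if there are fewer.

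\begin{lemma}\label{lemprox}
Some labeling attaining $F(\beta,A,B)$ arises from the anchor by at most $T$ retained moves with distinct indices.
\end{lemma}
\begin{proof}
Take an optimal labeling that needs the fewest moves. It has as many moves that raise the type as moves that lower it. Pair them up, and call each pair, as well as each type-preserving move, a \emph{unit}. A raising move changes the weight by an amount in $[-M,0]$, and a lowering move by an amount in $[0,M]$. So every unit changes the weight by an integer in $[-M,M]$. These integers sum to $A-A_0\in[-2M,2M]$.

No nonempty family of units has total weight change zero. Such a family would have nonnegative cost, because the anchor is optimal for $\mathrm{L}(\lambda)$. Dropping it would give an optimal labeling with fewer moves.

Order the units by taking a positive one when the current sum is nonpositive, and a negative one otherwise. The sums stay in $[-M,M]$ until the required sign is unavailable. After that they move monotonically to $A-A_0$. Thus all partial sums, including the empty one, are distinct integers in $[-2M,2M]$. There are at most $4M$ units, and hence at most $T$ moves.

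Suppose that a move $(i,v)$ in use is not retained. At most $T-1$ other indices are moved, so one of the $T$ retained moves $(i',v)$ has an unmoved index. It can replace $(i,v)$ at no extra cost. Repeating this step proves the lemma.
\end{proof}

We next describe the data structures. For $o=(a,b)$ let
$$l_i(o)=\max_{a'<a}\frac{f_i(a,b)-f_i(a',b)}{a-a'},\qquad u_i(o)=\min_{a'>a}\frac{f_i(a,b)-f_i(a',b)}{a-a'},$$
where $(a',b)\in\mathcal{O}_M$, $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Then $o_i^b=o$ if and only if $l_i(o)\leq\lambda<u_i(o)$. Consider the $O(M^2)$ triples of labels $(o^0,o^1,o)$ in which $o^0$ has type $0$ and $o^1$ has type $1$. For each triple, represent index $i$ by the point
\begin{equation}\label{point}
\bigl(l_i(o^0),\ u_i(o^0),\ l_i(o^1),\ u_i(o^1),\ f_i(o^1)-f_i(o^0),\ f_i(o)-f_i(o^0),\ f_i(o)-f_i(o^1)\bigr).
\end{equation}
Replace each coordinate by its rank among the $n$ points, breaking ties by index, and keep an array of the indices in rank order for each coordinate. For every product of dyadic rank intervals that contains a point, store in a balanced search tree the number of its points and the sums of their unperturbed costs $f_i(o^0)$ and $f_i(o^1)$. We call this a \emph{range tree}.

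A point lies in $\tO(1)$ such products, and a box is a disjoint union of $\tO(1)$ of them. So an insertion, a deletion, and a count or sum over a box each take $\tO(1)$ time. By binary search, the same time suffices to convert a threshold into a rank, or to find the $j$th point of a box in the order of any coordinate.

\begin{lemma}\label{lemtrees}
The range trees can be provided for all queries
\begin{enumerate}[(i)]
\item in $\tO(nM^2)$ time per query, given the values $f_i(o,\beta)$; or
\item in $\tO(|\mathcal{Q}|+n^2M^3\sigma)$ total time, given all $f_i(o,\cdot)$ as continuous piecewise linear functions with at most $\sigma\leq N^2$ pieces each.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), compute the points and build the trees from scratch.

For (ii), process the queries in order of increasing $\beta$. Each finite coordinate in~\eqref{point} is the maximum or minimum of at most $M$ functions with at most $2\sigma$ pieces each. The upper or lower envelope of $S$ line segments has $O(S\log S)$ pieces and can be computed in $O(S\log S)$ time~\cite{SA95}. Thus a coordinate has $\tO(M\sigma)$ pieces, and it can be evaluated in $\tO(1)$ time once they are stored.

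In a given coordinate, two points change their relative order $\tO(M\sigma)$ times. We find these events by merging the two lists of pieces. Depending on the tie-breaking, an event takes effect at some value of $\beta$ or immediately after it. Over all trees, coordinates and pairs there are $\tO(n^2M^3\sigma)$ events, and each changes two ranks by one. The costs to be summed are stored as the two coefficients of their current affine pieces. Changes of these pieces add $O(nM^2\sigma)$ events.

Sort the events together with the queries. Before a query, apply the pending events, reinsert the affected points, and update their positions in the rank arrays. This takes $\tO(1)$ time per event.
\end{proof}

\begin{lemma}\label{lemanchor}
Given the range trees, we can find an anchor described by $O(M)$ boxes, its weight, its unperturbed cost and all retained moves in $\tO(M^2T)$ time.
\end{lemma}
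\begin{proof}
First fix $\lambda$. The indices split into $2M$ groups according to the pair $(o_i^0,o_i^1)$. Each group is a box in the first four coordinates, and within a group the fifth coordinate sorts the indices by $\psi_i$. We thus have random access to $2M$ sorted lists. An element of prescribed rank in their union can be selected with $\tO(M)$ accesses and comparisons~\cite{FJ82}, where we break ties by group and then by position. Binary searches then cut each list into the indices that receive type $1$ and those that receive type $0$. This solves $\mathrm{L}(\lambda)$ in $\tO(M)$ time. The solution consists of $4M$ boxes, each with one label, and counting gives its weight $A(\lambda)$.

This procedure uses $\lambda$ only in comparisons of affine functions of $\lambda$. Following~\cite{M79}, run it with $\lambda$ unspecified, maintaining an open interval $(\lambda^-,\lambda^+)$ that is initially the real line. Suppose the outcome of a comparison changes at a point $\lambda'$ of this interval. Compute $A(\lambda')$, and set $\lambda^-=\lambda'$ if $A(\lambda')<A$, and $\lambda^+=\lambda'$ otherwise. The outcome is now constant on the interval, and the run continues. In $\tO(M^2)$ time we obtain a single labeling, of weight $A_0$ say, that is optimal throughout the final interval. By continuity, it is also optimal at the finite endpoints.

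If $\lambda^-$ is finite, then~\eqref{jump} gives $A_0\leq A(\lambda^-)+2M<A+2M$. If $\lambda^-=-\infty$, the labeling has the least possible weight for the given $B$, so $A_0\leq A$. In the same way, $\lambda^+$ gives $A_0\geq A-2M$. Hence the labeling is an anchor. Summing over its boxes gives its cost.

Finally, for each of the $4M$ boxes and each other label $o$, list the $T$ cheapest moves to $o$ in that box. To do so, use the sixth or seventh coordinate in the tree of $(o^0,o^1,o)$; the first five coordinates, which define the box, do not depend on $o$. The $O(M^2T)$ listed moves contain $T$ cheapest moves for every vector $v$.
\end{proof}

The perturbation is handled symbolically. It does not affect slopes with respect to $\beta$ or $\lambda$. Therefore every coordinate, breakpoint and critical value compared above is affine in a constant number of powers of $\varepsilon$, and each comparison takes constant time.

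It remains to choose the moves, for which we use the unperturbed costs. Form a layered digraph with one layer for each index that has a retained move. The nodes of a layer are the possible sums of the vectors chosen so far. An arc either applies a retained move of the next index, or skips that index at zero cost. We need a shortest path from $(0,0)$ to $(A-A_0,0)$. By Lemma~\ref{lemprox}, it suffices to keep the $O(MT^2)$ integer points of $[-MT,MT]\times[-T,T]$. There are $O(MT)$ retained moves in all, so the path is found in $O(M^2T^3)$ time.

Randomization saves a factor of $T$, up to a logarithm. Order the layers uniformly at random, and fix a solution as in Lemma~\ref{lemprox}. Its first $j$ moves are a sample without replacement from its at most $T$ moves. Their expected sum lies in $[-2M,2M]\times\{0\}$. By Hoeffding's inequality~\cite{H63}, a sum of $j$ numbers drawn without replacement from a list in $[-R,R]$ deviates from its mean by $\eta R$ or more with probability at most $2e^{-\eta^2/(2j)}$. Choose $\eta=\tO(\sqrt{T})$ with $4Te^{-\eta^2/(2T)}\leq1/N$. A union bound over $j$ and the two coordinates shows that, with probability at least $1-1/N$, the path of this solution stays in
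$$[-(\eta+2)M,(\eta+2)M]\times[-\eta,\eta].$$
Keeping only these $\tO(MT)$ nodes per layer reduces the time to $\tO(M^2T^2)$. Any path found is a feasible labeling, and a query with no path is discarded. So no value $F(\beta,A,B)$ is underestimated, and success is needed only for one optimal query.

We now put $M=m$ and evaluate~\eqref{optq}. Here $T=O(\mu)$ and $|\mathcal{Q}|=O(n^2m)$. If $n\leq m$, we compute the values $f_i(o,\beta)$ for each query and use Lemma~\ref{lemtrees}(i), in total time $\tO(n^3m^3)$. If $n>m$, we use Lemma~\ref{lemtrees}(ii) with $\sigma=m^2$, in total time $\tO(n^2m^5)$. Both bounds are $\tO(n^2m^3\mu^2)$. Each query takes a further $\tO(m^2\mu^3)$ time, or $\tO(m^2\mu^2)$ with randomization. We store the moves of the best query, and at the end recompute its anchor and write out the solution. All numbers have encoding length polynomial in that of the input. This establishes the following result.

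\begin{theorem}\label{thmfast}
For each of the three neighborhoods, RR-RS can be solved by a deterministic strongly polynomial algorithm in $\tO(n^2m^3\mu^3)$ time, where $\mu=\min\{n,m\}$. A randomized algorithm finds an optimal solution with probability at least $1-1/N$ in $\tO(n^2m^3\mu^2)$ time.
\end{theorem}

\section{The RR-RS problem with unbounded deviations}\label{secunb}

Suppose that all $\Delta_{ij}$ are infinite, so that the last term of~\eqref{dual} becomes the constraint $y_{ij}\leq\beta$. Then $g_{ip}(z,\beta)$ is finite exactly when $\beta\geq1/m_i$ and $z\geq1-\beta$, and Lemma~\ref{lemg} holds on this domain. Its boundary lines are among those of Observation~\ref{obscells}. Hence the proof of Lemma~\ref{lemvertex} applies to~\eqref{adv} with the added constraints $\beta\geq1/\underline{m}$ and $z_i\geq1-\beta$.

Let $\ell=\lfloor1/\beta\rfloor\in[\underline{m}]$. If $a\beta\in[1-\beta,1]$ for an integer $a$, then either $a=\ell$, or $\beta=1/\ell$ and $a\beta=1-\beta$. So the three labels $(\ell,0)$, $(-1,1)$ and $(0,1)$ suffice. We treat each $\ell$ separately, on the interval $[\frac1{\ell+1},\frac1\ell]\cap[\frac1{\underline{m}},1]$.

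Rename $(\ell,0)$ as $(0,0)$, keeping its cost. This lowers $A$ by $\ell(n-B)$ and turns the label set into $\mathcal{O}_1$. There are $O(n^2)$ attainable sums, each giving at most two queries in the interval. The cost functions have at most $m$ pieces there and can be constructed in $\tO(N)$ time. With $M=1$, the better of the two options in Lemma~\ref{lemtrees} takes $\tO(\min\{n^3,n^2m\})$ time, and each query then takes $\tO(1)$ time. Summing over $\ell$ gives the next theorem.

\begin{theorem}\label{thmunb}
If $\Delta_{ij}=\infty$ for all items, RR-RS can be solved deterministically in $\tO\bigl(\underline{m}\,(n^2\mu+N)\bigr)$ time.
\end{theorem}

\section{Polynomial-time algorithm for RR-SP with bounded block length}

In this section $d$ is fixed, and the constants in $O(\cdot)$ depend on $d$. Deviations are finite; an infinite one can be replaced by $\Gamma$. For $d>1$, different detours consume different amounts of the recovery parameter. The recovery constraint becomes a knapsack constraint, and its linear relaxation no longer describes $\conv\mathbb{X}(\pmb{x},k)$. We replace it by polynomially many linear programs whose vertices have small denominators.

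Represent each block by a decomposition tree~\cite{VTL82}, and identify its nodes with subgraphs. The leaves are arcs. An S-node is the series composition of two children. A P-node is the parallel composition of any number of children, none of which is a P-node. The length of a longest path drops from an S-node to its children. Hence every root-leaf path of the tree has at most $2d$ nodes.

Fix a first-stage path $X$. If a path $Y$ traverses a tree node $H$, its \emph{signature} in $H$ is
$$(|Y\cap H|,\ |X\cap Y\cap H|)\in J=\{0,\dots,d\}^2.$$
The \emph{profile} of $Y$ is the vector $\nu\in\mathbb{Z}_+^J$, where $\nu_j$ counts the blocks in which $Y$ has signature $j$. Then $\sum_j\nu_j\,j=(|Y|,|X\cap Y|)$. For each neighborhood, membership of $Y$ in $\mathbb{X}(\pmb{x},k)$ is therefore a linear inequality in $\nu$, which depends on $X$ only through $|X|$. Call $\nu\in\mathbb{Z}_+^J$ \emph{admissible} if it satisfies this inequality and $\sum_j\nu_j=n$. Put $\tau=2^{|J|}$. We use the integrality of transportation polytopes in the following form.

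\begin{obs}\label{obstransp}
A nonnegative matrix with unit row sums and integer column sums is a convex combination of $0$-$1$ matrices with the same row and column sums.
\end{obs}

\begin{lemma}\label{lemprofiles}
Every $\pmb{y}\in\conv\mathbb{X}(\pmb{x},k)$ is the mean of a random path from $\mathbb{X}(\pmb{x},k)$ whose profile takes at most $\tau$ values.
\end{lemma}
\begin{proof}
Among the distributions on $\mathbb{X}(\pmb{x},k)$ with mean $\pmb{y}$, choose one that minimizes the expectation of $\|\nu\|_2^2$. Suppose that more than $\tau$ profiles occur. Then two paths $Y,Y'$ in the support have distinct profiles $\nu,\nu'$ that are congruent modulo $2$. The vector $\bar\nu=(\nu+\nu')/2$ is integral and admissible.

Average the block-signature incidence matrices of $Y$ and $Y'$. By Observation~\ref{obstransp}, the result is the mean of a random $0$-$1$ matrix with unit row sums and column sums $\bar\nu$. In a block where the two signatures differ, this matrix selects each with probability $1/2$, and we follow the corresponding path. In any other block, we follow $Y$ or $Y'$ according to a fair coin. The resulting random path always has profile $\bar\nu$, and its mean is the average of the incidence vectors of $Y$ and $Y'$.

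Move the same small probability from each of $Y$ and $Y'$ to this random path. The mean $\pmb{y}$ is preserved. By strict convexity the expectation of $\|\nu\|_2^2$ decreases, a contradiction.
\end{proof}

Let $\nu^1,\dots,\nu^\tau$ be admissible. We describe a random pair $(q,Y)$, where $q\in[\tau]$ and $Y$ has profile $\nu^q$. The variable $\pi_q$ is the probability of $q$. The variable $\phi^q_{Hj}$ is the probability that $q$ is drawn and $Y$ traverses $H$ with signature $j$. For an S-node $H$ with children $H',H''$, the variable $\chi^q_{Hj'j''}$ is the corresponding probability of signatures $j'$ in $H'$ and $j''$ in $H''$; it exists only if $j'+j''\in J$. All variables below are nonnegative, and $q$ and $j$ range over $[\tau]$ and $J$:
\begin{align}
\min\quad&\Gamma\beta+\sum_{e\in E}(C_ex_e+\underline{c}_ey_e+\Delta_e\alpha_e)\label{lp0}\\
\text{s.t.}\quad&\sum_q\pi_q=1,\qquad\sum_{i\in[n]}\phi^q_{G_ij}=\nu^q_j\pi_q,\label{lp1}\\
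&\sum_j\phi^q_{G_ij}=\pi_q,&&i\in[n],\label{lp2}\\
&\phi^q_{Hj}=\sum_{H'\text{ child of }H}\phi^q_{H'j},&&H\text{ a P-node},\label{lp3}\\
&\phi^q_{Hj}=\sum_{j'+j''=j}\chi^q_{Hj'j''},&&H\text{ an S-node},\label{lp4}\\
&\phi^q_{H'j}=\sum_{j''}\chi^q_{Hjj''},\qquad\phi^q_{H''j}=\sum_{j'}\chi^q_{Hj'j},&&H\text{ an S-node},\label{lp5}\\
&\phi^q_{ej}=0,&&e\in E,\ j\neq(1,x_e),\label{lp6}\\
&y_e=\sum_{q,j}\phi^q_{ej},\qquad y_e+\omega_e=\beta+\alpha_e,&&e\in E.\label{lp7}
\end{align}

\begin{lemma}\label{lemlp}
Every feasible solution of~\eqref{lp0}--\eqref{lp7} costs at least $\val(\pmb{x})$. For some admissible $\nu^1,\dots,\nu^\tau$, the optimal value equals $\val(\pmb{x})$.
\end{lemma}
\begin{proof}
Take a feasible solution, and draw $q$ with probability $\pi_q$. The matrix $(\phi^q_{G_ij}/\pi_q)_{i,j}$ has unit row sums and column sums $\nu^q$. By Observation~\ref{obstransp}, we can draw signatures for the blocks with these marginals so that their profile is always $\nu^q$.

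Now descend the trees. At a P-node $H$ with signature $j$, pass $j$ to one child, choosing $H'$ with probability $\phi^q_{H'j}/\phi^q_{Hj}$. At an S-node, pass to the two children a pair $(j',j'')$ with sum $j$, chosen with probability $\chi^q_{Hj'j''}/\phi^q_{Hj}$. By~\eqref{lp3}--\eqref{lp5} and induction, the probability that $q$ is drawn and $H$ receives $j$ is $\phi^q_{Hj}$. The leaves reached form an $s$-$t$ path $Y$. By~\eqref{lp6} and additivity, the signatures passed down are its true signatures. So $Y\in\mathbb{X}(\pmb{x},k)$, and its mean is $\pmb{y}$. Since $\alpha_e\geq[y_e-\beta]^+$, the first claim follows from~\eqref{dual}.

For the second claim, take an optimal $(\pmb{y},\beta)$ in~\eqref{dual} and apply Lemma~\ref{lemprofiles}. If fewer than $\tau$ profiles occur, repeat one with probability zero. Give $\pi,\phi,\chi$ their intended values, and set $\alpha_e=[y_e-\beta]^+$ and $\omega_e=[\beta-y_e]^+$.
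\end{proof}

A \emph{circuit} of a matrix is a nonzero kernel vector with minimal support and coprime integer entries. We need the following bound of Knop, Pilipczuk and Wrochna~\cite{KPW20}. Suppose that the rows of a $\{0,\pm1\}$-matrix can be arranged in a rooted forest of height $h$ so that, whenever two rows have nonzero entries in a common column, one is an ancestor of the other. Then every element of its Graver basis, and in particular every circuit, has $\ell_1$-norm at most $3^{2^h-1}$.

\begin{lemma}\label{lemden}
The coordinates of any vertex of~\eqref{lp1}--\eqref{lp7} have a common denominator $D=O(N^{2\tau+2})$.
\end{lemma}
\begin{proof}
Write the equations as $U\pmb{u}+V\pmb{v}=\pmb{b}$, where $\pmb{v}=(\beta,\pi_1,\dots,\pi_\tau)$ and $\pmb{u}$ contains the other variables. There are $O(N)$ rows. The entries of $U$ are in $\{0,\pm1\}$, and those of $V$ and $\pmb{b}$ are integers of absolute value at most $n$.

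Attach the decomposition trees to a new root. Assign the rows~\eqref{lp1} to this root, the rows~\eqref{lp2} to $G_i$, and the other rows to the node $H$ or $e$ for which they are written. Each node receives $O(1)$ rows. Each column of $U$ meets only the rows of one node and its parent. Replacing every node by a chain of its rows gives a forest of height $O(1)$ with the property stated above. Appending an identity matrix preserves that property. So the entries of all circuits of $[U\ I]$ are bounded in absolute value by an integer $\zeta$ computable from $d$. Put $K=\zeta!$.

Take a vertex and delete the variables that vanish at it. The remaining columns $[U'\ V']$ are linearly independent. Extend $U'$ by columns of $I$ to a nonsingular square matrix $W$. Any column of $I$ either belongs to $W$, or gives together with $W$ a matrix whose kernel is spanned by a circuit of $[U\ I]$. Thus the entries of $W^{-1}$ are ratios of integers of absolute value at most $\zeta$, and $KW^{-1}$ is an integer matrix with entries $O(1)$. Multiplying the system by it gives
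$$K\pmb{u}'+V_1\pmb{v}'=\pmb{b}_1,\qquad V_2\pmb{v}'=\pmb{b}_2,$$
with integer coefficients of size $O(N^2)$. By linear independence, $V_2$ has full column rank, and it has at most $\tau+1$ columns. Cramer's rule gives a common denominator $D'=O(N^{2\tau+2})$ for $\pmb{v}'$. Then $D=KD'$ is a common denominator for all coordinates.
\end{proof}

We can now describe the algorithm. Enumerate $D$ up to the bound of Lemma~\ref{lemden}, and call the multiples of $1/D$ \emph{grid values}. Enumerate also the length $|X|$, admissible profiles $\nu^1,\dots,\nu^\tau$, and grid values $\beta,\pi_1,\dots,\pi_\tau\in[0,1]$ with $\sum_q\pi_q=1$. There are polynomially many choices. For each, we minimize~\eqref{lp0} jointly over the paths $X$ of the given length and the grid values of $\phi$ and $\chi$, with $\alpha_e=[y_e-\beta]^+$.

The sum $\sum_{q,j}\phi^q_{Hj}$ equals $1$ at a block and does not increase down the tree. So $\phi$, $\chi$ and $\pmb{y}$ lie in $[0,1]$, and the vector $\phi_H=(\phi^q_{Hj})_{q,j}$ has at most $(D+1)^{\tau|J|}$ possible values. A \emph{state} of $H$ is a pair $(\phi_H,\ell)$ with $\ell\in\{0,\dots,d\}$. It requires $X\cap H$ to be a source-sink path of $H$ with $\ell$ arcs, or to be empty if $\ell=0$. For each state we compute, bottom-up, the least cost of the arcs of $H$ subject to~\eqref{lp3}--\eqref{lp7} in the subtree of $H$:
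\begin{enumerate}[(a)]
\item At a leaf $e$, we have $x_e=\ell\in\{0,1\}$. We check~\eqref{lp6}, and the state determines the cost.
\item At a P-node, we combine the children one at a time by adding their states. At most one child may have $\ell>0$.
\item At an S-node, we enumerate the grid values of $\chi_H$, which determine $\phi_H$, $\phi_{H'}$ and $\phi_{H''}$. We also enumerate the lengths in the two children, which must be both zero or both positive, and add them.
\end{enumerate}
Finally, we add the states of $G_1,\dots,G_n$ one at a time, using only states that satisfy~\eqref{lp2} and $\ell>0$, and keep the least cost for each partial sum. A partial sum consists of $\tau|J|$ grid values in $[0,n]$ and a length of at most $N$. At the end we read the entry prescribed by~\eqref{lp1} and $|X|$.

By Lemma~\ref{lemlp}, each cost found is at least $\val(\pmb{x})$ for the path found with it. Conversely, take an optimal $X$ and profiles as in Lemma~\ref{lemlp}. By Lemma~\ref{lemden}, an optimal vertex of the linear program lies on one of the grids. If it has $\beta>1$, lowering $\beta$ to $1$ does not increase the cost. Hence the best solution found is optimal. The number of operations is polynomial in $N$. The input costs are only multiplied by grid values, added and compared. We obtain the following extension of the theorem of~\cite{JKZ26}, in which the degree of the polynomial depends on $d$.

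\begin{theorem}\label{thmsp}
For every fixed $d$ and each of the three neighborhoods, RR-SP in series-parallel digraphs of block length at most $d$ can be solved in strongly polynomial time.
\end{theorem}

\section{The RR-SP problem with unbounded block length}

We show that the bound on $d$ cannot be dropped unless $\mathrm{P}=\mathrm{NP}$. We reduce from the NP-complete problem \textsc{Exact Cover by 3-Sets}~\cite{GJ79}: given triples $S_1,\dots,S_r\subseteq[p]$, decide whether some of them partition $[p]$. For $e\in[p]$ put $v_e=3e+1$, and define the list
$$Z_e=(v_e,\ v_e,\ v_e,\ -3v_e),$$
whose sum is zero. Let $h=9v_p+1$.

A \emph{cell with offset $w$}, where $|w|\leq3v_p$, is the parallel composition of two paths with $h+w$ arcs each, called the \emph{main path} and the \emph{bypass}. Note that $h+w>2h/3$. The first arc of the main path has deviation bound $1$, and the first arc of the bypass has first-stage cost $1$. All other costs and deviation bounds are zero. A \emph{chain} is a series composition of cells.

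The digraph $G$ is the series composition of the following parts:
\begin{enumerate}[(a)]
\item a chain of $4p$ cells with offsets $-Z_1,\dots,-Z_p$;
\item for each triple $S_i$, the parallel composition of two chains of twelve cells: an \emph{accepting} chain with offsets $Z_e$, $e\in S_i$, and a \emph{rejecting} chain with all offsets zero.
\end{enumerate}
Every path through a chain in (b) has $12h$ arcs, so $G$ is layered. Set $\Gamma=1$. Set $k=2h$ for the inclusion and exclusion neighborhoods, and $k=4h$ for the symmetric difference. All $s$-$t$ paths have the same length, so in each case the recovery constraint is $|Y\setminus X|\leq2h$. Every $s$-$t$ path crosses $2q$ cells, where $q=2p+6r$, and their offsets sum to zero.

\begin{lemma}\label{lemhard}
An exact cover exists if and only if $\mathrm{OPT}\leq1-1/q$.
\end{lemma}
\begin{proof}
A first-stage path that uses a bypass costs at least $1$, so consider a path $X$ without bypasses. A path $Y\in\mathbb{X}(\pmb{x},k)$ cannot switch chains, as this requires $12h$ new arcs. The neighborhood therefore consists of the paths obtained by bypassing cells of $X$ of total length at most $2h$. In particular, at most two cells are bypassed. Against a random $Y$, the adversary does best by spending the whole budget on the most frequently used main path. By the minimax theorem, $\val(\pmb{x})\leq1-1/q$ if and only if some random $Y\in\mathbb{X}(\pmb{x},k)$ bypasses each cell of $X$ with probability at least $1/q$.

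$(\Rightarrow)$ Let $X$ use the accepting chains of exactly the triples in the cover. Then each list $Z_e$ and each list $-Z_e$ occurs once along $X$, and the number of zero offsets is even. So the cells of $X$ split into $q$ pairs with opposite offsets. Each pair has total length $2h$. Bypassing a uniformly random pair gives the required distribution.

$(\Leftarrow)$ Suppose that each of the $2q$ cells of $X$ is bypassed with probability at least $1/q$. The expected number of bypassed cells is then at least $2$. Their expected total length is at least $2qh/q=2h$. These two quantities never exceed $2$ and $2h$. Hence every cell is bypassed with probability exactly $1/q$, and with probability one $Y$ bypasses two cells with opposite offsets.

It follows that $X$ has as many cells with offset $w$ as with offset $-w$, for every $w$. Take $w=v_e$, which is not divisible by $3$. The offset $-v_e$ occurs exactly three times, in part~(a). The offset $v_e$ occurs three times for each accepted triple containing $e$, and nowhere else. So each $e$ belongs to exactly one accepted triple.
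\end{proof}

The size of $G$ and the value of $k$ are polynomial in $p+r$, so Lemma~\ref{lemhard} yields our last result.

\begin{theorem}\label{thmhard}
For each of the three neighborhoods, RR-SP is strongly NP-hard in layered series-parallel digraphs, even if $\Gamma=1$, $\underline{\pmb{c}}=\pmb{0}$ and $C_e,\Delta_e\in\{0,1\}$ for all arcs $e$.
\end{theorem}

\end{document}
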